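# Truth and Regret without Preemption

Claude

*Autonomous unpublished manuscript*

## Abstract

A provider with $m$ machines serves selfish jobs over $T$ time steps. Each job has a private arrival time, deadline, length and value. Chawla, Devanur, Kulkarni and Niazadeh combine any finite family of truthful prompt mechanisms into one truthful prompt mechanism with $O(\sqrt T)$ welfare regret. Their combination may split a job into pieces, even if no member of the family ever does.

We show that splitting cannot be avoided. For every $m$, every anonymous, prompt, universally truthful mechanism that keeps jobs whole has regret $\Omega(mT)$. The benchmark consists of one flat price and one periodic price schedule, and all job windows have bounded length. Without incentive constraints, the same problem has regret $O(m\sqrt T)$.

We also show where the impossibility ends. For bounded windows, regret $O(m\sqrt{T\log n})$ is achievable truthfully and without preemption against $n$ flat prices. It is achievable against $n$ arbitrary truthful prompt mechanisms if jobs carry verified names, although the names say nothing about the jobs.

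## 1 Introduction

We study a provider who rents machine time to selfish jobs and has several candidate mechanisms for doing so. The provider wants nearly the welfare of the best candidate on every input, without giving any job a reason to lie.

The hindsight optimum is too strong a target here. Lavi and Nisan (2015) showed that deterministic truthful mechanisms cannot approximate it usefully. Positive results therefore often restrict the lies available, for example by forbidding overstated deadlines (Hajiaghayi et al., 2005).

Chawla, Devanur, Kulkarni and Niazadeh (2017), henceforth CDKN, changed the target instead. Given $n$ truthful prompt mechanisms, they switch from one to another truthfully and at bounded cost, and let an experts algorithm decide when to switch. For windows of length at most $D$ and values of at most 1 per slot, their regret is $O(m\sqrt{DT\log n})$.

**Keeping jobs whole.** The mechanisms that motivate this benchmark are the time-of-use prices of Chawla, Devanur, Holroyd, Karlin, Martin and Sivan (2017). In a large stochastic market, periodic prices are nearly optimal for periodic demand, and a flat price is nearly optimal for stationary demand. These mechanisms give every job consecutive slots. The CDKN switch reassigns slots one at a time, so it can split a job. We ask whether non-preemptive mechanisms can be combined into a non-preemptive one.

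*They cannot. On any number of machines, every anonymous, prompt, universally truthful, non-preemptive mechanism has linear regret against two fixed price schedules, one flat and one periodic.*

The table places this result beside our upper bounds. Every row concerns prompt, universally truthful, non-preemptive mechanisms.

| Setting | Benchmark family | Regret | Reference |
|---|---|---|---|
| Anonymous | One flat and one periodic price | $\Omega(mT)$ | Theorem 5.1 |
| Anonymous, lengths at most $L$ | Flat prices | $O(m\sqrt{DLT\log n})$ | Theorem 3.1 |
| Verified names | Arbitrary | $(2D)^{O(D)}m\sqrt{T\log n}$ | Theorem 4.1 |
| No late arrivals, or no overstated deadlines | Arbitrary | $O(m\sqrt{DT\log n})$ | Remark 3.5 |

The closest later work is by Emek, Lavi, Niazadeh and Shi (2020). They obtain vanishing revenue regret for a broad class of stateful pricing problems that includes job scheduling, but their buyers do not choose when to arrive. Feldman et al. (2016) study buyers who wait for a lower price when supply is unlimited, and there the regret remains sublinear. To our knowledge, ours is the first result in which incentives alone rule out no-regret scheduling against a finite family of truthful mechanisms.

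**Challenges.** Without incentives, switching is easy: reject all arrivals for $D$ steps, then copy the new mechanism. A selfish job defeats this rule by arriving late. A truthful mechanism must therefore carry a backlog of displaced jobs into the new schedule. A displaced job that can be split fits into whatever slots are free. One that must stay whole can leave an unusable gap, which enlarges the backlog.

**Our techniques.** The lower bound combines two facts about one instance. First, a backlog can never be cleared. The benchmark keeps every machine busy, and any job we would like to drop can imitate a later, less valuable job. Second, a backlog wastes capacity at a constant rate. Certain reservations must be placed before we learn how the time in front of them will be divided, and a delayed schedule cannot place them correctly for both possible divisions.

The upper bounds use the CDKN reduction to experts with a new switching rule. For flat prices, a potential function bounds the number of jobs lost. With names, we shut everybody out and then readmit the names at random times. Refusing buyers at random in order to resynchronize is an idea of Emek et al. Tying the refusals to names makes it safe against late arrivals.

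We have not optimized the constant in the lower bound, which is very small. The bound does not cover mechanisms that postpone their decisions or are truthful only in expectation. We do not know whether the dependence on $D$ in Theorem 4.1 can be made polynomial.

**Outline.** Section 2 gives the model. Section 3 presents the switching rule and treats flat prices, and Section 4 treats verified names. Section 5 proves the lower bound and can be read directly after Section 2.

## 2 Model and definitions

### 2.1 The non-preemptive scheduling problem

There are $m$ machines and time slots $0,\dots,T-1$. Intervals are half-open and have integer endpoints. A job has a type $(a,d,l,v)$, consisting of:

- a window $[a,d)\subseteq[0,T)$ of length at most $D$;
- a length $l$ with $1\le l\le\min(L,d-a)$;
- a value $v\in[0,1]$ per slot.

Its *total value* is $vl$. An instance is a sequence of jobs with nondecreasing arrival times.

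**Mechanisms.** A *prompt* mechanism processes reports one at a time and decides each outcome from that report and the earlier ones. CDKN call this dependence *order respecting*. A rejected job pays nothing. An accepted job receives an interval of its reported length inside its reported window, and pays at most its reported total value. At most $m$ intervals may contain any slot.

All our mechanisms, including the benchmarks, have this form. They are *anonymous*, meaning that they see only the reported types. The one exception is the learner of Section 4, which also sees a distinct name that each job cannot change.

**Truthfulness.** A job obtains its total value if it receives at least $l$ slots of its true window. Its utility is the value obtained minus its payment. It may misreport any part of its type, except that it cannot arrive early. It may take any position in the sequence that is no earlier than its true position and is consistent with its reported arrival time.

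A deterministic mechanism is *truthful* if no such deviation ever raises a job's utility. A randomized mechanism is *universally truthful* if it is truthful for every outcome of its coins.

**Time-of-use prices.** Given slot prices $p(t)\ge0$, the price of an interval is the sum of its slot prices. The *time-of-use mechanism* finds the cheapest available interval of length $l$ in the job's window, breaking ties toward the earliest. It sells that interval if the price is at most $vl$. This is truthful, because availability only shrinks and a subinterval never costs more. A constant $p$ is a *flat price*, and gives the posted-price FIFO mechanism.

**Regret.** The welfare $W(B)$ of a mechanism $B$ is the total value of the jobs it accepts. We write $W_t(B)\le m$ for the part generated in slot $t$. The regret of a mechanism $\mathrm{ONL}$ against deterministic truthful mechanisms $B_1,\dots,B_n$, with $n\ge2$, is the supremum over instances of
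$$\max_i W(B_i)-\mathbf E[W(\mathrm{ONL})].$$

### 2.2 Learning from expert advice

We use the following result in the form stated by CDKN.

**Theorem 2.1 (Kalai and Vempala, 2005).** *Suppose that $n$ experts receive rewards in $[0,R]$, fixed in advance and revealed after each of $T$ rounds, and that changing experts costs $C$. There is an algorithm whose expected reward, net of switching costs, is within $O(\sqrt{R(R+C)T\log n})$ of the best expert's reward.*

## 3 The anonymous setting

This section gives a switching rule that is truthful for every benchmark, and shows that it loses little for flat prices.

**Theorem 3.1.** *Against any $n$ flat prices, there is an anonymous, prompt, universally truthful, non-preemptive mechanism with regret $O(m\sqrt{DLT\log n})$.*

On one machine, the CDKN switch already keeps jobs whole when the prices are flat. The theorem is of interest for $m\ge2$.

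### 3.1 Truthful switching

#### 3.1.1 The switching algorithm

We simulate every benchmark on all reports from time 0. Real time is divided into *sessions*. A session begins at the start of some time step $t_0$ and follows one benchmark $B$. Both choices depend only on our coins and on reports received before $t_0$.

Within a session, each job has a *cut-off* of at least $t_0+D$ that does not depend on its report. In this section every cut-off equals $t_0+D$. An interval is *open* to a job if it starts at or after the job's cut-off and each of its slots has a free machine in our schedule.

**Definition 3.1.** A report $(a,d,l,v)$ is handled as follows.

1. If $B$ rejects it, reject it.
2. If the interval that $B$ assigns is open, assign that interval and charge $B$'s payment.
3. Otherwise, consider each open interval $[s,s+l)\subseteq[a,d)$. If $B$ would have accepted the report $(a,s+l,l,v)$ in place of this one, call the payment it would have charged the *quote* for $s$. Sell the interval with the lowest quote at that quote, breaking ties toward the earliest. If there is no quote, reject.

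**Design choices.** The cut-offs ensure that no job gains by moving to a later session. Step 3 is needed because a job whose interval is blocked could lie to obtain a different one. We offer it the best such interval directly.

#### 3.1.2 Truthfulness

**Lemma 3.2.** *Any mechanism made of such sessions is universally truthful.*

**Proof.** Fix the coins and a job of type $(a,d,l,v)$. Its truthful utility is nonnegative. Suppose a lie gives it the interval $[s,s+l')$ at a price $P$, with positive utility. Then $l'\ge l$ and $a\le s\le d-l$.

Any later session has cut-offs beyond $a+D\ge d$. So the lie is handled in the session containing the job's true position. Availability only shrinks, and therefore $[s,s+l)$ was open at that position.

In both steps 2 and 3, $P$ is what $B$ charges for some report that the job could have made. For that report, $B$ assigns an interval of length $l'$ starting in $[a,s]$. This interval satisfies both the type $(a,d,l,v)$ and the type $(a,s+l,l,v)$. Since $B$ is truthful, it accepts each of these types at the true position and charges at most $P$.

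The true report therefore passes step 1. It either pays at most $P$ in step 2 or has a quote of at most $P$ in step 3. ∎

#### 3.1.3 Welfare

The *loss* of a switch to $B$ is the total value of the jobs that $B$ accepts and we reject, among those arriving from this switch until the next.

**Lemma 3.3.** *If $B$ is a flat price, a switch consisting of one session loses at most $mDL$.*

**Proof.** Let $y(t)$ be $B$'s current load in slot $t$. Let $x(t)$ be ours, with the convention that $x(t)=m$ for $t<t_0+D$. At current time $a$, let $f$ be the first slot at or after $a$ with $y(f)<m$. Let $g$ be the first slot at or after $f$ with $x(g)<m$. The slot $f$ never moves backward.

A nonincreasing load stays nonincreasing when we add an interval that starts at its first non-full slot. By induction, $y$ is nonincreasing on $[a,\infty)$, and $B$ assigns $[f,f+l)$ to any job it accepts.

We maintain that $x$ is nonincreasing on $[f,\infty)$. This holds initially, since earlier jobs end by $t_0+D$. Define
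$$\Phi=\sum_{t\ge f}\max\{x(t)-y(t),0\}.$$
Initially $\Phi\le mD$, and advancing $f$ cannot increase it.

Consider a job that $B$ accepts. If $g=f$, we assign the same interval and $\Phi$ is unchanged.

If $g>f$, put $\delta=\min(l,g-f)\ge1$. On $[f,g)$ we have $x=m>y$, so $B$'s assignment lowers $\delta$ positive terms there. Every open interval either ends by $f$ or starts at or after $g$. All quotes are equal, which leaves two cases.

- We assign $[g,g+l)$. Then $x-y$ rises in exactly $\delta$ slots, so $\Phi$ does not increase.
- We use no slot at or after $f$. Then $\Phi$ falls by at least $\delta$.

The invariant on $x$ is preserved in all cases. Each rejection of a job that $B$ accepts lowers $\Phi$. So there are at most $mD$ such rejections, each of value at most $L$. ∎

### 3.2 Reduction to experts with switching costs

The reduction is that of CDKN. Run the algorithm of Theorem 2.1 with rewards $W_t(B_i)$. Switch to its first expert at time 0, and switch again whenever its choice changes.

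**Lemma 3.4.** *If every switch has expected loss at most $\Gamma$, the regret is $O(\sqrt{m(\Gamma+mD)T\log n})$.*

**Proof.** The rewards depend only on the instance, so we may condition on the experts algorithm's choices. Suppose it follows $B$ during $[t_1,t_2)$. Jobs arriving before $t_1$ contribute at most $mD$ to $\sum_{t_1\le t<t_2}W_t(B)$. Our expected welfare from jobs arriving in $[t_1,t_2)$ is therefore at least this sum minus $C$, where $C=\Gamma+mD$.

Apply Theorem 2.1 with $R=m$. The initial switch adds $C$. This is absorbed in the bound, because regret never exceeds $mT$ and $\min(C,mT)\le\sqrt{mCT}$. ∎

Lemmas 3.2–3.4 prove Theorem 3.1.

**Remark 3.5.** Restricting either kind of timing lie makes switching easy for every benchmark. Let $t_0$ be the time of the latest switch.

- If arrival times cannot be misreported, reject jobs arriving before $t_0+D$ and copy $B$ on the rest.
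- If deadlines cannot be overstated, reject jobs with deadline at most $t_0+2D$ and copy $B$ on the rest.

In both cases accepted jobs arrive no earlier than $t_0+D$, so the schedule is feasible. No permitted lie escapes the rejection rule or obtains service after a later switch, so truthfulness follows from that of $B$. The loss is at most $2mD$, and the regret is $O(m\sqrt{DT\log n})$.

## 4 The setting with verified names

Names let us give different jobs different cut-offs. This is enough to compete with every benchmark.

**Theorem 4.1.** *With verified names, against any $n$ truthful prompt non-preemptive mechanisms, there is a prompt, universally truthful, non-preemptive mechanism with regret $(2D)^{O(D)}m\sqrt{T\log n}$.*

### 4.1 Switching with random cut-offs

We readmit names slowly, so that the jobs still shut out leave room for the jobs that are displaced. Set
$$\rho=\frac1{8D},\qquad \mu=64\ln(2D),\qquad q_k=(1-\rho)^k.$$
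Let $K$ be the largest $k\ge0$ with $mq_k\ge\mu$, or $0$ if $m<\mu$. In either case $mq_K\le2\mu$.

**Definition 4.1.** In a session beginning at $t_0$, every name independently draws a *rank* $\xi$ with
$$\Pr[\xi=k]=\rho q_{k-1}\quad(1\le k\le K),\qquad \Pr[\xi=K+2]=\Pr[\xi=K+3]=q_K/2.$$
Its cut-off is $t_0+\xi D$. Reports are handled by Definition 3.1.

A job accepted by $B$ is *released* if its interval in $B$ starts at or after its cut-off. The session *fails* if that interval is not open when a released job arrives. In that case a new session for $B$, with fresh ranks, begins at the next time step.

Lemma 3.2 applies, because a job cannot change its rank. It remains to bound the loss.

### 4.2 Welfare

Shift time so that $t_0=0$, and call $[kD,(k+1)D)$ *phase* $k$. We consider only jobs that arrive at or after time 0 and are accepted by $B$. Let $k_j$ be the phase in which job $j$ starts in $B$. The jobs with a given value of $k_j$ number at most $mD$ and have total length at most $2mD$.

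Job $j$ is released exactly when $\xi_j\le k_j$. If $\xi_j=k_j+1$, we call it *displaced*, and it can run only in phase $k_j+1$. If $\xi_j\ge k_j+2$, its cut-off is past its deadline and it is rejected.

**Lemma 4.2.** *With probability at least $2^{-4\mu D-1}$, a session never fails.*

**Proof.** For $k\ge1$, let $\Delta_k$ count the displaced jobs with $k_j=k-1$. Let $E_t$ be $m$ minus the number of released jobs whose interval in $B$ contains $t$.

It suffices to have $\Delta_k\le E_t$ for every $k\ge1$ and every $t$ in phase $k$. Jobs from earlier sessions end by time $D$. So, by induction over arrivals, a released job finds at most $(m-E_t-1)+\Delta_k<m$ jobs in each slot $t$ it needs.

First let $1\le k\le K$, and put $\mu_k=mq_k$. The variable $\Delta_k$ is a sum of independent indicators, with mean at most $mD\rho q_{k-1}\le\mu_k/7$. Hence
$$\Pr[\Delta_k\ge\mu_k/2]\le e^{(e-1)\mu_k/7-\mu_k/2}\le e^{-\mu_k/8}.$$
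At most $m$ jobs cover a slot $t$ of phase $k$ in $B$, and each is released with probability at most $1-q_k$. Thus $E_t$ stochastically dominates $\mathrm{Bin}(m,q_k)$, and the Chernoff bound gives $\Pr[E_t\le\mu_k/2]\le e^{-\mu_k/8}$.

Since $\mu_{K-i}\ge\mu(1+i\rho)$, the condition is violated somewhere in phases $1,\dots,K$ with probability at most
$$(D+1)\sum_{i\ge0}e^{-\mu(1+i\rho)/8}\le(D+1)(2D)^{-8}\left(1+\frac{64D}{\mu}\right)\le\frac12.$$
This event depends only on the ranks of jobs with $k_j\le K$.

For $k>K$, only $\Delta_{K+2}$ and $\Delta_{K+3}$ can be nonzero. They depend on jobs with $k_j\in\{K+1,K+2\}$, so they are independent of the previous event. Both vanish with probability at least
$$(1-q_K/2)^{2mD}\ge2^{-2mDq_K}\ge2^{-4\mu D}.\qquad∎$$

**Proof of Theorem 4.1.** A job lost in a session is either unreleased or arrives in the time step in which the session fails. Jobs of the second kind have total value at most $mD$. Jobs of the first kind have expected total value at most
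$$2mD\sum_{k\ge0}\Pr[\xi>k]\le2mD(8D+2).$$
So a session loses at most $21mD^2$ in expectation.

This bound and Lemma 4.2 hold conditionally on everything before the session. A switch therefore has expected loss at most $21mD^2\cdot2^{4\mu D+1}=m(2D)^{O(D)}$. Now apply Lemma 3.4. ∎

## 5 Lower bound

We now prove the main result. The learner is not required to imitate the benchmarks. It may accept any jobs and choose any placements and payments.

**Theorem 5.1.** *Let $D=360$ and $L=80$. There are a flat price $A$, a time-of-use mechanism $B$ of period 360, and constants $c,T_0>0$ with the following property. For all $m\ge1$ and $T\ge T_0$, every anonymous, prompt, universally truthful, non-preemptive mechanism has regret at least $c\,mT$ against $\{A,B\}$.*

Until Section 5.4, fix the learner's coins, so that it is deterministic and truthful. We allow values per slot up to a constant $Q$ and rescale at the end. Truthfulness enters only through the following lemma.

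**Lemma 5.2 (no envy).** *Suppose job $j$ precedes job $j'$ and has strictly larger total value. If the learner gives $j'$ an interval with at least $l_j$ slots in $j$'s window, then it accepts $j$.*

**Proof.** Suppose $j$ is rejected. Take the sequence of jobs before $j'$, and insert a job $x$ of the same type as $j$ immediately before $j$. Reporting truthfully, $x$ is rejected, since it makes $j$'s report after $j$'s history. If $x$ instead moves to the end and reports the type of $j'$, the learner sees the original sequence. Then $x$ receives the interval of $j'$ and pays at most the total value of $j'$. This gives $x$ positive utility, a contradiction. ∎

### 5.1 The instance

Let $M=40$ and $Q=21600$. Mechanism $A$ has flat price $Q$. The prices of $B$ have period $9M$, and within a period they are
$$p(t)=\begin{cases}2,&t\in\{M-1,\ 3M-1\},\\ 0,&t\in\{2M-2,\ 2M-1,\ 5M-3,\ 7M-3\}\cup[7M,9M),\\ 1,&\text{otherwise.}\end{cases}$$

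The instance consists of *blocks*, one per period, and we measure time from the start of the current block. Jobs come in *batches* of $m$ identical copies, in the order listed. Every block begins with three *common* batches.

| Batch | Length | Window | Interval in $B$ |
|---|---|---|---|
| $Z$ | $2M$ | $[0,7M)$ | $[0,2M)$ |
| $F$ | $2M$ | $[2M,5M-1)$ | rejected |
| $X$ | $2M$ | $[2M,9M)$ | $[7M,9M)$ |

An independent fair coin then chooses one of two patterns. **Pattern 0** is:

| Batch | Length | Window | Interval in $B$ |
|---|---|---|---|
| $Y$ | $2M$ | $[2M,11M)$ | $[3M,5M)$ |
| $Y'$ | $2M$ | $[2M,11M)$ | $[5M,7M)$ |
| $H$ | $M$ | $[2M,10M)$ | $[2M,3M)$ |

**Pattern 1** is:

| Batch | Length | Window | Interval in $B$ |
|---|---|---|---|
| $U_t$, for $t=2M,\dots,3M-3$ | $1$ | $[t,t+2)$ | $[t,t+1)$ |
| $G$ | $M$ | $[3M-2,10M)$ | $[4M-2,5M-2)$ |
| $Y$ | $2M$ | $[3M-2,11M)$ | $[5M-2,7M-2)$ |
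| $H$ | $M$ | $[3M-2,10M)$ | $[3M-2,4M-2)$ |
| $S$ | $2$ | $[7M-2,9M+2)$ | $[7M-2,7M)$ |

Jobs of length $2M$ are *long*, and copies of the $U_t$ are *unit jobs*. Total values are as follows, where $\varepsilon\in(0,1]$ is fixed later.

- Long jobs have total values in $(2M-\varepsilon,2M)$. These decrease strictly from batch to batch throughout the instance.
- Copies of $G$, $H$ and $S$ have total value $2M$.
- Copies of $U_t$ have total value $5M-t$, which exceeds $2M$.

Finally, each of the first $k$ blocks has an extra batch $J$ immediately after $Z$. Its jobs have window $[0,1)$, length 1 and value $Q$. Mechanism $A$ accepts exactly these jobs.

**Lemma 5.3.** *Mechanism $B$ rejects $J$ and treats the other batches as shown in the tables. In particular, it keeps every machine busy throughout every block.*

The proof is a direct calculation, given in Appendix A.

A *machine-slot* is one slot on one machine. Define the learner's *backlog* $\beta_r$ in block $r$ to be $2Mm$ minus the number of machine-slots in $[0,2M)$ used by that block's copies of $Z$. Put $b_r=\min(\beta_r,m)$. The learner accepts at most $b_r$ copies of $J$ in block $r$, so it needs a backlog to compete with $A$.

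### 5.2 A backlog cannot be cleared

**Lemma 5.4.** *For consecutive blocks, $b_r\le b_{r+1}$.*

**Proof.** We may assume $\beta_{r+1}<m$. We show that the learner accepts every job of block $r$ that $B$ accepts, and then count machine-slots.

*Batches $Y,Y',G,H,S$.* Since $\beta_{r+1}<m$, some copy of the next block's $Z$ uses slot $9M$, and so receives $[9M,11M)$. Lemma 5.2, applied to this copy, shows that all jobs in these batches are accepted.

*Batch $X$.* All windows of block $r$ end by $11M$. Its jobs therefore use at most $\beta_{r+1}<m$ machine-slots at or after $9M$. So some copy of $Y$ runs inside $[2M,9M)$. By Lemma 5.2, all copies of $X$ are accepted.

Moreover, no copy of $X$ starts before $3M$. Such a copy would lie inside $F$'s window, and Lemma 5.2 would force acceptance of all $m$ copies of $F$. These $m+1$ jobs would all contain slot $3M-1$.

*Unit jobs, in pattern 1.* We use downward induction on $t$. Suppose all batches of the block after $U_t$ are fully accepted. Together with $X$, they have total length $(9M-t-1)m$ and use no slot before $t+1$. The interval $[t+2,9M)$ has only $(9M-t-2)m$ machine-slots, and fewer than $m$ are used beyond it. So one of these jobs uses slot $t+1$.

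That job is not a copy of $X$, because $t+1<3M$. It therefore follows $U_t$ and has smaller total value. By Lemma 5.2, all copies of $U_t$ are accepted.

*Batch $Z$.* The copies of $X$ and one copy of $Y$ are $m+1$ long jobs running inside $[2M,9M)$. One of them avoids slot $7M$, and hence ends by $7M$. By Lemma 5.2, all copies of $Z$ are accepted.

*Counting.* The copies of $Z$ now use exactly $\beta_r$ machine-slots at or after $2M$. Batch $X$ and the pattern use another $7Mm$. At most $7Mm+\beta_{r+1}$ such machine-slots are available to block $r$. Hence $\beta_r\le\beta_{r+1}$. ∎

### 5.3 A backlog wastes capacity

The *waste* of a block is the number of idle machine-slots in $[2M,9M)$ plus the number of its unit jobs that are rejected.

**Lemma 5.5.** *Fix the instance through batch $X$ of block $r$. Let $\Lambda$ be the sum of the block's waste under pattern 0 and its waste under pattern 1. Then $\Lambda\ge b_r/880$.*

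**Proof.** By promptness, the common jobs have the same outcomes under both patterns. Let $N=[2M,3M-2)$, and let $\nu$ be the number of machine-slots in $N$ that they use. Call a common job *loose* if it starts in $[2M,7M)$, and let $q$ be the number of loose jobs.

Under each pattern separately, assign the learner's intervals to the $m$ machines without overlap. This is possible because at most $m$ intervals contain any slot. Under a given pattern, call a machine *wasteful* if it is idle somewhere in $[2M,7M)$. Call it *crowded* if common jobs use at least $M/2-2=18$ of its slots in $N$.

*Step 1: every loose job is on a wasteful or crowded machine under some pattern.* Let the job start at $s$, and let $\varphi=s\bmod M$.

If $\varphi\ge M/2$, consider pattern 0 and suppose the job's machine is not wasteful. All jobs meeting $[2M,s)$ have lengths divisible by $M$. Going backward from $s$, the job covering slot $2M$ on this machine therefore starts and ends at times congruent to $\varphi$. So it starts before $2M$, and is a copy of $Z$. It covers $[2M,2M+\varphi)$, which makes the machine crowded.

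If $\varphi<M/2$, consider pattern 1 and again suppose the machine is not wasteful. Unit jobs end by $3M-1$, so any unit job of the block on this machine precedes the loose job. Let $e$ be the end of the last one, or let $e=2M$ if there is none.

No copy of $S$ ends before $7M$. So if there is a unit job, then $[e,s)$ is tiled by jobs of lengths divisible by $M$, and $e=2M+\varphi$. In either case $e<2M+M/2$. The slots of $[e,3M-2)$ are occupied by non-unit jobs that arrived before $3M-2$. These are common jobs, so the machine is crowded.

A machine holds at most three loose jobs. Over both patterns, there are at most $\Lambda$ wasteful machines and at most $2\nu/18$ crowded ones. Therefore
$$q\le3\Lambda+\nu/3.\tag{1}$$

*Step 2: common jobs in $N$ keep copies of $X$ from starting at $7M$.* Consider pattern 1, and let $u\le m$ be the number of unit jobs run in slot $3M-2$. Let $w$ be the number rejected. There are exactly as many unit jobs as machine-slots in $N$, so $u\ge\nu-w$. In particular,
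$$\nu\le m+\Lambda.\tag{2}$$

Take a machine that runs a unit job in slot $3M-2$ and is not wasteful. No job can start on it at $7M$. Otherwise $[3M-1,7M)$ would be tiled by jobs of lengths divisible by $M$ and at most one copy of $S$. This is impossible, since $4M+1$ is neither 0 nor 2 modulo $M$.

Under pattern 1 there are at most $\Lambda-w$ wasteful machines. Consequently,
$$\#\{\text{copies of }X\text{ starting at }7M\}\le m-u+(\Lambda-w)\le m-\nu+\Lambda.\tag{3}$$

*Step 3: the case where all copies of $X$ and $Z$ are accepted.* Each copy of $X$ is loose or starts at $7M$. By (3) and (1),
$$\nu\le q+\Lambda\le4\Lambda+\nu/3.$$
So $\nu\le6\Lambda$ and $q\le5\Lambda$. A copy of $Z$ that does not start at 0 covers slot $2M$ or is loose. Hence
$$\beta_r\le2M(\nu+q)\le880\Lambda.$$

*Step 4: the case where some copy of $X$ or $Z$ is rejected.* Consider pattern 0. Both windows contain $[2M,7M)$, so by Lemma 5.2 no copy of $Y$ or $Y'$ runs inside that interval. Every accepted copy therefore starts after $5M$.

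Slots $4M$ and $5M$ can then be used only by loose jobs and by copies of $H$. A copy of $H$ covers at most one of the two. Thus $2m\le m+2q+\Lambda$. By (1) and (2), $q\le3\Lambda+(m+\Lambda)/3$. Together these give $m\le23\Lambda$, which suffices because $b_r\le m$. ∎

### 5.4 Proof of Theorem 5.1

Let $k'=(1+3520Q)k$, where $k$ is the largest integer such that $9Mk'+2M\le T$. For $T\ge T_0$ we have $k\ge1$ and $k=\Omega(T)$. Set $\varepsilon=1/k'$.

The *short instance* stops after block $k$, and the *long instance* continues through block $k'$. Both have horizon $T$. Expectations are over the patterns and the learner's coins. By promptness, $b=\mathbf E[b_k]$ is the same on both instances. By Lemma 5.4, the learner's expected welfare from the batches $J$ is at most $Qkb$.

**Case $b\le m/2$.** Use the short instance. Apart from $J$, a block has at most 45 batches, whose jobs have total value at most 120 each. These contribute at most $5400m=Qm/4$ per block. Since $W(A)=Qkm$, the expected regret is at least
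$$Qkm-Qkb-Qkm/4\ge Qkm/4.$$

**Case $b>m/2$.** Use the long instance. Define the *premium* of a copy of $U_t$, $G$, $H$ or $S$ as its total value minus its length. Each premium is at least 1. Let $\Pi$ be their sum.

Mechanism $B$ collects every premium, never idles during the blocks, and accepts at most $4m$ long jobs per block. Hence
$$W(B)\ge9Mk'm+\Pi-4mk'\varepsilon=9Mk'm+\Pi-4m.$$

The learner can use only the first $9Mk'+2M$ slots. A long job is worth less than its length, and each rejected unit job forfeits a premium. Therefore
$$W(\mathrm{ONL})\le(9Mk'+2M)m+\Pi-(\text{total waste})+(\text{welfare from }J).$$

By Lemmas 5.4 and 5.5, each block after the $k$th has expected waste at least $b/1760$. The expected total waste is thus at least $(k'-k)b/1760=2Qkb$. It follows that
$$\mathbf E[W(B)-W(\mathrm{ONL})]\ge2Qkb-Qkb-84m\ge Qkm/4.$$

In either case, some fixed choice of patterns gives regret at least $Qkm/4$. Dividing all values and prices by $Q$ gives regret at least $km/4=\Omega(mT)$. ∎

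## A Deferred proof for the lower bound construction

**Proof of Lemma 5.3.** We use induction over batches. Between batches, every slot of $B$'s schedule is empty or full, so all $m$ copies of a batch have the same outcome. Earlier blocks use no slot of the current block.

The price of an interval $[s,s+2M)\subseteq[0,7M)$ is as follows.

| Start | Slots of price 2 | Slots of price 0 | Price |
|---|---|---|---|
| $0\le s\le2M-2$ | one | two | $2M-1$ |
| $2M-1\le s\le3M-1$ | one | at most one | at least $2M$ |
| $3M\le s\le5M$ | none | one | $2M-1$ |

A long job can afford $2M-1$ but not $2M$. In the next period, the intervals $[9M,11M)$, $[9M,10M)$ and $[9M,9M+2)$ cost $2M-1$, $M+1$ and $2$ respectively.

*Common batches.* By the table, $Z$ takes $[0,2M)$, which blocks $J$. Batch $F$ must start in $[2M,3M-1]$ and cannot afford to. Batch $X$ takes $[7M,9M)$, the only interval of length $2M$ and price zero in its window.

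*Pattern 0.* The earliest available interval of length $2M$ and price $2M-1$ is $[3M,5M)$, and $Y$ takes it. Batch $Y'$ then takes $[5M,7M)$. Batch $H$ is left with $[2M,3M)$ and $[9M,10M)$. Both cost $M+1$, so it takes the first.

*Pattern 1.* Both slots in the window of $U_t$ cost 1, so $U_t$ takes slot $t$.

An available interval of length $M$ in $G$'s window contains at most one slot of price zero, and so costs at least $M-1$. The earliest one attaining this price is $[4M-2,5M-2)$, and $G$ takes it.

Batch $Y$ can then start only in $[5M-2,5M]$ or at $9M$. All these choices cost $2M-1$, so it starts at $5M-2$.

Batch $H$ is left with $[3M-2,4M-2)$ and $[9M,10M)$, both of price $M+1$, and takes the first. Batch $S$ is left with $[7M-2,7M)$ and $[9M,9M+2)$, both of price 2, and takes the first. Every price paid is below the job's total value. ∎
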